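\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,mathtools,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\huge A Short Convergence Proof for Smoothed $\ell_0$-Norm Clustering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\small\bf Abstract}
\noindent
A clustering model with a weighted $\ell_0$-norm penalty is considered, together with its smooth exponential approximation. By a theorem of Cristofari, the optimal values of the approximating problems converge, their global minimizers have limit points, and all these limit points solve the original problem. A self-contained proof of a few lines is given, in which the three claims are read from one chain of inequalities and its level sets. Projections, epi-convergence and arguments by contradiction are all avoided. The solvability of the original problem and the limit of the optimal values are obtained in the same step.

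\section{Motivation}\label{sec:motivation}
One way to cluster the samples $x_1,\dots,x_m\in\R^n$ is to attach a centroid $z_i$ to each $x_i$ and to fit the centroids to the samples by least squares, paying a price for every pair of distinct centroids. If this price does not depend on how far apart the two centroids are, the penalty is a weighted $\ell_0$-norm and the objective function is discontinuous. In~\cite{cristofari}, Cristofari builds a data filtering method on a smooth approximation of this model. The method is justified by~\cite[Theorem~1]{cristofari}, which relates the global minimizers of the two problems as the approximation is tightened.

The proof in~\cite{cristofari} has two parts. First, three lemmas on projections and a descent direction are used to confine the centroids to the convex hull of the samples. Then, the optimality of the limit points is obtained by contradiction, starting from an optimal solution of the discontinuous problem.

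Shorter arguments are known for very similar models. The closest result is the earlier one by Chouzenoux, Jezierska, Pesquet and Talbot~\cite[Proposition~2]{chouzenoux}. It covers the case of equal weights, and its proof extends to arbitrary weights. That proof is brief because it relies on the theory of epi-convergence~\cite[Chapter~7]{rw}, as does the one by Li and Zhang for capped $\ell_p$ penalties~\cite[Theorem~4.4]{li}. For the ordinary $\ell_0$-norm, Le Thi, Pham Dinh, Le and Vo~\cite[Theorem~1]{lethi} prove the optimality of the limit points by estimating each penalty term along a convergent sequence.

Here, we cut all the approximating functions at one height, namely, the limit of their optimal values. The resulting level sets are compact and nested, each of them contains a tail of the sequence of minimizers, and their intersection consists of solutions of the original problem. This is the entire proof.

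The device is classical, and no novelty is claimed for it. Nested compact level sets appear in the usual proof of Dini's theorem~\cite[Theorem~7.13]{rudin}, the behavior of minima along increasing sequences of functions is standard in $\Gamma$-convergence~\cite[Chapters~5 and~7]{dalmaso}, and epi-convergence itself can be characterized through level sets~\cite{brw}. Our purpose is to show that this device alone gives the full theorem, so that none of the above results has to be invoked.

Section~\ref{sec:model} contains the model and the proofs. Section~\ref{sec:comparison} compares the argument with the earlier ones, and Section~\ref{sec:conclusions} closes the paper.

Throughout, $\norm{\cdot}$ is the Euclidean norm and $\conv(X)$ is the convex hull of $X$. A limit point of a sequence is the limit of one of its subsequences.

\section{The Model}\label{sec:model}
We first recall the two problems studied in~\cite{cristofari}, and then we relate their solutions.

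\subsection{The $\ell_0$-Regularized Problem}
Let us fix $X=\{x_1,\dots,x_m\}\subset\R^n$, a parameter $\lambda\ge0$ and weights $w_{ij}\ge0$, $1\le i<j\le m$. We stack the samples into a vector $x\in\R^{mn}$ and the centroids into a vector $z\in\R^{mn}$, so that $\norm{x-z}^2=\sum_{i=1}^m\norm{x_i-z_i}^2$. The clustering problem is
\begin{equation}\label{l0}
\min_{z\in\R^{mn}}\ \phi(z):=\norm{x-z}^2+\lambda\sum_{i<j}w_{ij}\,s\bigl(\norm{z_i-z_j}\bigr),
\end{equation}
where $s(0)=0$ and $s(u)=1$ for $u\ne0$. Clearly, $0\le\inf\phi<+\infty$. We do not need to know in advance that this infimum is attained.

\subsection{The Smooth Approximation}
For $\alpha>0$, replacing $s(u)$ with $1-e^{-\alpha u^2}$ leads to
\begin{equation}\label{smooth}
\min_{z\in\R^{mn}}\ g(z;\alpha):=\norm{x-z}^2+\lambda\sum_{i<j}w_{ij}\Bigl(1-e^{-\alpha\norm{z_i-z_j}^2}\Bigr).
\end{equation}
The function $g(\cdot\,;\alpha)$ is smooth and satisfies $g(z;\alpha)\ge\norm{x-z}^2$, so it has global minimizers.

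\subsection{Properties of the Smooth Approximation}
In~\cite{cristofari}, the main theorem rests on the fact that the local minimizers of~\eqref{smooth} have their centroids in $\conv(X)$. \emph{Our proof does not use this fact}, and the reader may go directly to Theorem~\ref{th:main}. Since it is of independent interest, we note that it holds for all stationary points, by the familiar argument behind the discrete maximum principle.

\begin{proposition}\label{prop:hull}
If $\alpha>0$ and $\nabla_z\, g(z;\alpha)=0$, then $z_1,\dots,z_m\in\conv(X)$.
\end{proposition}

\begin{proof}
Setting $w_{ji}=w_{ij}$, stationarity with respect to $z_i$ reads
\[
x_i=z_i+\lambda\alpha\sum_{j\ne i}w_{ij}\,e^{-\alpha\norm{z_i-z_j}^2}(z_i-z_j).
\]
Given $c\in\R^n$, let $i$ maximize $c^Tz_i$. Then $c^T(z_i-z_j)\ge0$ for all $j$, so that $c^Tx_i\ge c^Tz_i=\max_j c^Tz_j$. Hence, every closed half-space containing $X$ contains $z_1,\dots,z_m$. The intersection of these half-spaces is $\conv(X)$.
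\end{proof}

We now come to~\cite[Theorem~1]{cristofari}. The hypotheses are unchanged, while claim~(i) also identifies the limit.

\begin{theorem}\label{th:main}
Let $0<\alpha^1<\alpha^2<\cdots$ be a sequence tending to $+\infty$ and, for each $t$, let $z^t$ be any global minimizer of $g(\cdot\,;\alpha^t)$. Then,
\begin{enumerate}[(i)]
\item the optimal values $v^t=g(z^t;\alpha^t)$ converge, and their limit is $\inf\phi$;
\item $\{z^t\}$ has at least one limit point;
\item all the limit points of $\{z^t\}$ are global minimizers of $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $u\in\R$, the numbers $1-e^{-\alpha^tu^2}$ are nonnegative, non-decreasing in $t$, and tend to $s(u)$. Since $\lambda w_{ij}\ge0$, for every $z\in\R^{mn}$ we have
\begin{equation}\label{chain}
\norm{x-z}^2\le g(z;\alpha^1)\le g(z;\alpha^2)\le\dots\le\sup_t g(z;\alpha^t)=\phi(z).
\end{equation}
Taking infima over $z$ gives $v^1\le v^2\le\dots\le\inf\phi$, so $v^t$ increases to a limit $v\le\inf\phi$. The sets
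\[
K^t=\{z\in\R^{mn}\colon g(z;\alpha^t)\le v\}
\]
are closed by continuity. By~\eqref{chain}, they are bounded and $K^1\supseteq K^2\supseteq\cdots$. Since $z^t\in K^t$ for all $t$, each $K^t$ contains $z^t,z^{t+1},\dots$. Therefore $\{z^t\}$ is bounded, which gives~(ii), and any limit point $\bar z$ lies in every $K^t$, that is,
\[
\phi(\bar z)=\sup_t g(\bar z;\alpha^t)\le v\le\inf\phi .
\]
Thus $\phi(\bar z)=v=\inf\phi$, which gives (i) and~(iii).
\end{proof}

\begin{remark}
Claims (ii) and (iii) show in particular that problem~\eqref{l0} has an optimal solution. Moreover, as in~\cite{cristofari}, the proof bounds the minimizers independently of $\alpha$, $\lambda$ and the weights, because $\norm{x-z^t}^2\le v\le\phi(0)=\norm{x}^2$.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:comparison}
The proof of Theorem~\ref{th:main} takes two theorems from elementary analysis: a bounded monotone sequence converges, and a bounded sequence in $\R^{mn}$ has a limit point. We list below what is saved with respect to each earlier argument.

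\begin{itemize}
\item In~\cite{cristofari}, claim (ii) requires Lemmas~1--3 and Proposition~1 of that paper. All of them are replaced by the first inequality in~\eqref{chain}. Claim (iii) requires the existence of a minimizer of $\phi$, obtained from lower semicontinuity and coercivity, and then a contradiction built from a tolerance, a ball and two threshold indices. These are replaced by the closedness of $K^t$. The one ingredient we keep from~\cite{cristofari} is the monotonicity in $\alpha$, with the resulting convergence of $\{v^t\}$.

\item In~\cite{chouzenoux}, the same monotonicity is used to obtain epi-convergence from~\cite[7.4(d)]{rw}. Eventual level-boundedness is then obtained from~\cite[7.32(a)]{rw}, the limit function is observed to be lower semicontinuous and proper, and the conclusion follows from~\cite[7.33]{rw}. The convergence of the minimizers is thus proved inside the cited results. The proof above needs neither those results nor the notions they involve.

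\item In~\cite{lethi}, the counterpart of claim (iii) is proved by separating the zero and nonzero coordinates of the limit, enclosing the latter in intervals away from the origin, and adding up the lower limits of the penalty terms. Claims (i) and (ii) would need further arguments. Here, no penalty term is estimated along the sequence of minimizers, and the three claims come together. On the other hand, the argument of~\cite{lethi} also applies to approximations that are not monotone in the parameter, a generality that Theorem~\ref{th:main} does not call for.
\end{itemize}

\section{Conclusions}\label{sec:conclusions}
The convergence theorem of~\cite{cristofari} has been proved at full strength from the chain~\eqref{chain} and a single family of nested level sets, with no auxiliary lemma. The exponential enters only through~\eqref{chain} and continuity, so the same lines apply to any nonnegative continuous penalties that increase pointwise to the step function.

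\end{document}
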